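# BELIEF COLLAPSE WITHOUT A UNIQUE MINIMIZER: A 6/5-MOMENT THRESHOLD FOR THREE TIED HYPOTHESES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In social learning with log-belief combination, an agent's belief collapses to a single hypothesis when an average Kullback-Leibler divergence has a unique minimizer. We examine how far uniqueness can be relaxed, for a fixed finite network with data that are i.i.d. over time. Suppose that $m\ge2$ hypotheses are tied and that the log-likelihood ratios have finite moments of order $p\ge1$. Can the largest belief still converge to one almost surely? For $m=2$ it cannot. For $m=3$ the critical order is $6/5$: collapse is impossible for $p>6/5$, while for each $p<6/5$ three correctly specified senders can make a receiver increasingly certain of a hypothesis that changes forever. For general $m\ge3$, the critical order lies between $2-12/(m+5)$ and $2-2/m$.

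***Index Terms***— Social learning, weakly-connected networks, belief collapse, heavy tails, random walks.

## 1. INTRODUCTION

In non-Bayesian social learning, agents update their beliefs with private data and then pool them with their neighbors. Pooling of log-beliefs was analyzed over strongly-connected networks in [3, 4]. Matta, Santos and Sayed [1] treated weakly-connected networks, where sending sub-networks influence receiving ones without feedback. They proved that each belief collapses exponentially fast to the minimizer of an average divergence. Both [1] and its extension [2] assume that this minimizer is unique, and [1] notes that the assumption is not the most general one. Ties are not generic, but they describe a receiver exposed to evenly matched senders.

The closest results on ties concern a single Bayesian agent. Berk [5] showed that the posterior concentrates on the set of minimizers and need not converge there. Yang and Zhu [6] and Huggins and Miller [7] showed, under central limit conditions, that the posterior probability of each tied model converges in distribution to a Bernoulli variable. The largest belief therefore tends to one *in probability*. This suggests that the *almost-sure* collapse of [1] might also survive ties, if the winning hypothesis is allowed to change.

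The main contribution of this work is to show that the answer depends on both the tails of the data and the number of tied hypotheses. With finite variance, almost-sure collapse never survives a tie. With heavier tails it can, and we determine the critical moment order exactly for three hypotheses. For $m$ hypotheses, we determine its distance from $2$ up to a constant factor. To our knowledge, these thresholds are new, and the impossibility result is new even for a single agent.

Several tools come from earlier work. Adding level sets of a characteristic function is an idea of Halász [8]. Matrix normalization of random walks appears in [9], and our choice of scales is a form of Pólya's peak argument. Hierarchies of rare jumps were used in [10] to make a walk cross a set that it does not keep visiting.

## 2. MAIN RESULT

We adopt the model of [1]. Agent $\ell\in\{1,\dots,N\}$ observes $\boldsymbol\xi_{\ell,i}\sim f_\ell$ at time $i$ and has likelihoods $L_\ell(\cdot|\theta)$, with $\theta$ in a finite set $\Theta$. The vector of all observations is i.i.d. over time, and its entries may be dependent. Initial beliefs are positive, and

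$$\boldsymbol\mu_{k,i}(\theta)\propto\prod_{\ell=1}^N\big[\boldsymbol\mu_{\ell,i-1}(\theta)L_\ell(\boldsymbol\xi_{\ell,i}|\theta)\big]^{a_{\ell k}}.\tag{1}$$

The matrix $A=[a_{\ell k}]$ is left-stochastic, and $A^\bullet=\lim_nA^n$ exists. For some $p\ge1$ we assume

$$\mathbb E\left|\ln\frac{f_\ell(\boldsymbol\xi_\ell)}{L_\ell(\boldsymbol\xi_\ell|\theta)}\right|^p<\infty\quad\text{for all }\ell,\theta.\tag{2}$$

The assumption in [1] is $p=1$.

Fix an agent $k$. Let $\Theta_k$ be the set of minimizers of $\mathscr D_k(\theta)=\sum_\ell a^\bullet_{\ell k}D(f_\ell\|L_\ell(\cdot|\theta))$, and let $m=|\Theta_k|$. By [1, Lemma 1], the beliefs outside $\Theta_k$ vanish almost surely. We call *collapse* the event

$$\boxed{\ \lim_{i\to\infty}\max_\theta\boldsymbol\mu_{k,i}(\theta)=1\ }$$

**Theorem 1 (No collapse).** *Under (2), collapse has probability zero in each of the following cases: i) $m=2$; ii) $m=3$ and $p>6/5$; iii) $m\ge3$ and $p>2-2/m$.*

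**Theorem 2 (Collapse despite a tie).** *Let $m\ge3$, $1\le p<\max\{6/5,\,2-12/(m+5)\}$ and $0<\beta<1/p$. There is a network satisfying (2), with $m$ hypotheses, $m$ correctly specified senders and one receiver $k$, such that $\Theta_k=\Theta$ and, almost surely,*

$$1-\max_\theta\boldsymbol\mu_{k,i}(\theta)\le\exp(-i^\beta)\quad\text{for all large }i.$$

*The maximizing hypothesis changes infinitely often.*

Let $p_m$ be the supremum of the orders $p$ that permit collapse with $m\ge3$ tied hypotheses. The theorems give

$$\boxed{\ p_3=\frac65,\qquad 2-\frac{12}{m+5}\le p_m\le2-\frac2m\ }$$

We do not settle the endpoint $p=6/5$, or the exact value of $p_m$ for $m\ge4$.

The rest of this section proves Theorem 1. Positive constants $c,C$ may depend on the model and on parameters already fixed. Constants $C_d$ depend only on the dimension $d$ defined next.

### 2.1. From beliefs to a random walk

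Restrict all log-likelihood and log-belief vectors to $\Theta_k$, and project them orthogonally to the all-ones vector. Denote the resulting log-likelihoods by $x_{\ell,i}$, and the log-belief of agent $k$ by $\boldsymbol\lambda_i$. Because of the tie, $X_i=\sum_\ell a^\bullet_{\ell k}x_{\ell,i}$ has mean zero. Set $S_i=X_1+\dots+X_i$. Iterating (1), and using the geometric convergence of $A^n$, gives

$$|\boldsymbol\lambda_i-S_i|\le C(1+\bar\zeta_i),\qquad\bar\zeta_i=\sum_{l=0}^{i-1}q^l\zeta_{i-l},\tag{3}$$

where $0<q<1$ and $\zeta_i=\sum_\ell|x_{\ell,i}|$. The *gap* of a vector is its largest entry minus its second largest. Up to a null event, collapse means that the gap of $\boldsymbol\lambda_i$ diverges.

For $p<2$, (3) and the Marcinkiewicz-Zygmund law give $\boldsymbol\lambda_i=o(i^{1/p})$. Thus Theorem 2 cannot hold with $\beta=1/p$.

Identify the span of the support of $X_1$ with $\mathbb R^d$, where $d\le m-1$. A *pair* is a set $e=\{\theta,\theta'\}\subset\Theta_k$ such that $x(\theta)-x(\theta')$ does not vanish identically on this space. Let $\phi_e$ be a unit normal to the hyperplane $x(\theta)=x(\theta')$. Define the *wall*

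$$W_e=\{x\in\mathbb R^d:\ x(\theta)=x(\theta')=\max x\},$$

and let $W_e^R$ be its closed $R$-neighborhood. For real $n>0$, define

$$U_n=\sum_{i\ge0}(1+1/n)^{-i-1}\,\mathbb P(S_i\in\cdot),\qquad G_e(n)=U_n\{|\phi_e\cdot x|\le1\}.$$

**Lemma 1.** *If $m\ge2$ and collapse has positive probability, then $d\ge2$, and $U_n(W_e^R)=o(G_e(n))$ for every $e$ and $R$.*

*Proof.* Permuting finitely many observation times changes $\boldsymbol\lambda_i$ by $o(1)$. By the Hewitt-Savage law, collapse is therefore almost sure. This excludes $d=0$, where $\boldsymbol\lambda_i$ is tight.

Stopping at the first entrance into intervals of length one gives

$$\sup_zU_n\{|\phi_e\cdot x-z|\le R\}\le C_RG_e(n).\tag{4}$$

Also $G_e(n)\to\infty$, since a centered walk on the line is recurrent [11].

Split the visits of $S_i$ to $W_e^R$ according to whether $\bar\zeta_i\le R'$. By (3), there are almost surely finitely many visits with $\bar\zeta_i\le R'$. Let $\sigma$ be the first one at or after time $i_0$. By (4), these visits contribute at most $i_0+C_R\mathbb P(\sigma<\infty)G_e(n)$. Since $i_0$ is arbitrary, their contribution is $o(G_e(n))$.

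If $\bar\zeta_i>R'$, then $\zeta_{i-l}>(1-\sqrt q)R'q^{-l/2}$ for some $l$. Condition on that observation and apply (4) to the sum of the other increments. By Markov's inequality, these visits contribute at most $CG_e(n)\sum_lq^{l/2}/R'$. Letting $R'\to\infty$ proves the estimate.

Finally, $d=1$ would give $W_e=\{0\}$ and $U_n(W_e^1)=G_e(n)$, a contradiction. $\square$

This proves Theorem 1 i). The same argument, applied to any two tied hypotheses, shows that their log-belief ratio cannot diverge. Hence, under a tie, any collapse must involve infinitely many changes of winner.

For the rest of Sec. 2, we assume that collapse has positive probability and, without loss of generality, that $1<p\le2$.

### 2.2. Scales of the walk

Write $\iota=\sqrt{-1}$ and $\psi(u)=1-\mathbb Ee^{\iota u\cdot X_1}$. The Fourier transform of $U_n$ is $(1/n+\psi)^{-1}$. Choose $0<r_0\le1$ and $c_0>0$ with $|\psi(u)|\ge c_0^2|u|^2$ for $|u|\le r_0$, and set

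$$\omega(u)=\max\{|\psi(u)|^{1/2},c_0|u|\}.$$

Thus $\omega^2=|\psi|$ for $|u|\le r_0$. The function $\omega$ is even and subadditive, because Cauchy-Schwarz gives $|\psi(u+v)-\psi(u)-\psi(v)|\le2|\psi(u)\psi(v)|^{1/2}$. Define

$$\mathcal B_n=\{u:\ n\,\omega(ru)^2\le1\text{ for all }|r|\le1\},\qquad\mathcal K_n=\overline{\rm conv}\bigcup_{n'\ge n}\sqrt{n'/n}\,\mathcal B_{n'}.$$

Subadditivity and Carathéodory's theorem give

$$\mathcal B_n\subset\mathcal K_n\subset\{n\omega^2\le C_d\}.\tag{5}$$

The symmetric convex bodies $\sqrt n\,\mathcal K_n$ decrease with $n$, and are constant for $n\le1/2$. Let $\|\cdot\|_n$ be the norm with unit ball $\mathcal K_n$. Informally, $\|u\|_n$ is the typical size of $u\cdot S_n$. With $n=e^\tau$, put

$$g_u(\tau)=\ln\frac n{\|u\|_n},\qquad g_e=g_{\phi_e},\qquad\Omega(\tau)=-\ln{\rm vol}(\sqrt n\,\mathcal K_n).$$

The volume of a symmetric convex body is comparable to the length of a central chord times the volume of the projection along that chord. Consequently, for $\tau'\le\tau$,

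$$0\le\frac{\tau-\tau'}2-[g_u(\tau)-g_u(\tau')]\le\Omega(\tau)-\Omega(\tau')+C_d.\tag{6}$$

Since $X_1$ is centered, (2) gives $|\psi(u)|\le C|u|^p$. With $\gamma=1-1/p$, we obtain, for $|u|=1$ and $\tau\ge0$,

$$g_u(\tau)\ge\gamma\tau-C,\qquad\Omega(\tau)\le d\,(1/p-1/2)\,\tau+C.\tag{7}$$

Call a sequence $\tau_j\to\infty$ *tame* if

$$\Omega(\tau_j)-\Omega(\tau)\le C(1+\tau_j-\tau)\quad\text{for all }j\text{ and }\tau\le\tau_j.$$

Call a pair $e$ *regular* along the sequence if, for some $0<c<1$,

$$g_e(\tau)\le g_e(\tau_j)+C-c(\tau_j-\tau)\quad\text{for all }j\text{ and }\tau\le\tau_j.$$

We write $n_j=e^{\tau_j}$ and, for a given pair, $s_j=\|\phi_e\|_{n_j}$. Note that $s_j\to\infty$.

**Lemma 2.** *If $e$ is regular, the functions*

$$I_j(r)=\frac{\mathbb 1\{|r|\le r_0s_j\}}{1+n_j|\psi(r\phi_e/s_j)|}$$

*have bounded integrals, and $\sup_j\int_{|r|>R}I_j\to0$ as $R\to\infty$.*

*Proof.* Drop the index $j$. For $\lambda\ge1$, let $E=\{|r|\le r_0s:\ n|\psi(r\phi_e/s)|\le\lambda\}$. Let $\alpha$ be its measure, $\Delta$ its maximum, and $J=\lceil2\Delta/\alpha\rceil\le4\Delta/\alpha$.

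On a circle of measure one, nonempty compact sets satisfy $|E_1+E_2|\ge\min\{1,|E_1|+|E_2|\}$ [12]. Hence the $J$-fold sum of $E\cap[0,\Delta]$ covers $\mathbb R/\Delta\mathbb Z$. Since $0,\pm\Delta\in E$, every point of $[-J\Delta,J\Delta]$ is a sum of $2J$ points of $E$.

By subadditivity, $J\Delta\phi_e/s\in\mathcal B_{n'}$ for $n'=n/(4J^2\lambda)$. Regularity now yields

$$J\Delta\le\frac s{\|\phi_e\|_{n'}}\le C(J^2\lambda)^{1-c},\qquad\text{so}\qquad\alpha\le\frac{4\Delta}J\le CJ^{-2c}\lambda^{1-c}.$$

For fixed $\lambda$, a positive lower bound on $\alpha$ bounds $J$, and hence $\Delta$. Thus $|E\setminus[-R,R]|\to0$ uniformly in $j$. Both claims follow by integrating against $(1+\lambda)^{-2}d\lambda$, with the dominating bound $\alpha\le C\lambda^{1-c}$. Level sets with $\lambda<1$ are contained in the one with $\lambda=1$. $\square$

### 2.3. A monotone direction

The next lemma says that, to avoid the wall of a regular pair, the walk must move essentially monotonically in some direction. When $m=3$, we have $d=2$, and the walls are three rays with unit vectors $r_e\perp\phi_e$ that sum to zero.

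**Lemma 3.** *Let $\tau_j$ be tame, and let $\mathcal E$ be a nonempty set of regular pairs. Suppose that $m=3$, or that $\mathcal E$ contains all pairs. Along a subsequence there are $w_j\ne0$ such that, for every $L$ and all large $j$,*

$$g_{w_j}(\tau'')\le g_{w_j}(\tau')+C_d\qquad(\tau_j-L\le\tau'\le\tau''\le\tau_j).\tag{8}$$

*If $m=3$, then also $w_j\cdot r_e<0$ for all $e\in\mathcal E$.*

*Proof.* We pass to subsequences freely.

*Step 1: A limit process.* By John's theorem, there are matrices $M_j$ such that $M_j^{-1}\mathcal K_{n_j}$ lies between the balls of radii $1$ and $\sqrt d$. By (5), $\|M_j\|\to0$. Rescale positions by $x\mapsto M_j^\top x$, and let $\nu_j$ be $n_j$ times the law of $M_j^\top X_1$.

The function $n_j\psi(M_ju)$ is bounded by $C_d$ on the unit ball. Its real and imaginary parts therefore give

$$\int\min\{|x|^2,1\}\,d\nu_j+\Big|\int_{|x|\le1}x\,d\nu_j\Big|\le C_d.\tag{9}$$

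Let $Y^j$ be the compound Poisson process with jump measure $\nu_j$ restricted to $|x|\le1$, and write $\mathbb Ee^{\iota u\cdot Y^j_t}=e^{-t\Psi_j(u)}$. Then

$$|\Psi_j(u)-n_j\psi(M_ju)|\le C_d\quad\text{for all }u.\tag{10}$$

By (9) and Arzelà-Ascoli, we may assume that $\Psi_j\to\Psi$ locally uniformly, where $\Psi$ is the exponent of a Lévy process $Y$.

Put $Q=2+\sup_j\nu_j\{|x|>1\}$ and $\pi_j=\int_0^\infty e^{-Qt}\mathbb P(Y^j_t\in\cdot)\,dt$. These measures converge weakly to the corresponding measure $\pi$ for $Y$. The measure $U_n/n$ is the law of the rate-one Poissonized walk at an exponential time of mean $n$. Discarding paths with a rescaled jump larger than one, and using $t\le e^t$, shows that

$$\text{the rescaled image of }U_{n_j}/n_j\text{ dominates }\pi_j*\pi_j.\tag{11}$$

By tameness and (6), the bodies $M_j^{-1}\mathcal K_{n_j/\lambda}$ are uniformly bounded for each fixed $\lambda\ge1$. By (5) and (10), $r\mapsto\Psi(ru)$ is then unbounded for every $u\ne0$. Hence the support $\mathcal H$ of $\pi$ spans $\mathbb R^d$. It contains $0$ and is closed under addition. Let $\Gamma$ be the set of its finite nonnegative linear combinations.

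*Step 2: Mass near a hyperplane.* Fix $e\in\mathcal E$. The vectors $v_j=M_j^{-1}\phi_e/s_j$ have length in $[1,\sqrt d]$, so we may assume $v_j\to v$.

Let $F$ be the Fejér probability density whose transform has support $[-r_0,r_0]$. It satisfies $F(t)\le C/(1+t^2)$, and $F\ge c$ on $[-1,1]$. Fourier inversion and Lemma 2 give

$$G_e(n_j)\le Cn_j/s_j.\tag{12}$$

Similarly, define

$$\chi_j(z)=\int s_jF\big(s_j(v_j\cdot x-z)\big)\,\pi_j(dx)=\frac1{2\pi}\int\frac{\widehat F(r/s_j)e^{-\iota rz}}{Q+\Psi_j(rv_j)}\,dr.$$

By (10) and ${\rm Re}\,\Psi_j\ge0$, the last integrand is bounded by $CI_j(r)$. Thus $\chi_j$ converges uniformly to a bounded continuous density $\chi$ of $v\cdot x$ under $\pi$. We have $\chi(0)>0$, because ${\rm Re}\,(Q+\Psi)^{-1}>0$. In particular, $\mathcal H$ has points strictly on both sides of $v^\perp$.

Boundedness of $\chi_j$ shows that slabs of width $1/s_j$ normal to $v_j$ have $\pi_j$-mass at most $C/s_j$. Points with $|v_j\cdot x-z|>R/s_j$ therefore contribute at most $C/R$ to $\chi_j(z)$.

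By the strong Markov property, points with $|x|>R$ contribute at most $\mathbb E[e^{-Q\sigma_R}]\sup\chi_j$, where $\sigma_R$ is the exit time of $Y^j$ from the ball of radius $R$. By (9) and Doob's inequality, this tends to zero as $R\to\infty$, uniformly in $j$. Hence there are $R$ and $0<\delta\le1$ such that, for large $j$,

$$\pi_j\{|x|\le R,\ |v_j\cdot x-z|\le R/s_j\}\ge c/s_j\qquad(|z|\le\delta).\tag{13}$$

*Step 3: The cone $\Gamma$ misses a wall point.* Suppose the rescaled wall of $e\in\mathcal E$ contains a $(d-1)$-dimensional ball with fixed radius $c_*$ and center $x_j\to x_*$. We claim that $x_*\notin\Gamma$.

Otherwise, $x_*$ is a nonnegative combination of points of $\mathcal H$. Apply Dirichlet's simultaneous approximation to the coefficients. This gives an integer $J>(R+3)/c_*$ such that the open ball of radius $\delta/(2\sqrt d)$ about $Jx_*$ meets $\mathcal H$. For large $j$, this ball has $\pi_j$-mass at least $c$, and $|v_j\cdot x|\le\delta$ on it.

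By (13), $\pi_j*\pi_j$ gives mass at least $c/s_j$ to the points within $R+2$ of $Jx_j$ that satisfy $|v_j\cdot x|\le R/s_j$. In the original coordinates, such a point lies within $R$ of $\phi_e^\perp$. Projecting it onto $\phi_e^\perp$ moves its rescaled image by at most $R\|M_j\|\le1$. Since $W_e$ is a cone and $Jc_*>R+3$, the projection lies in $W_e$.

Now (11) and (12) give $U_{n_j}(W_e^R)\ge cG_e(n_j)$, contrary to Lemma 1. This proves the claim.

If $m=3$, the claim applies to every $e\in\mathcal E$, with $x_j=M_j^\top r_e/|M_j^\top r_e|$.

If $\mathcal E$ contains all pairs, it applies to at least one of them. Indeed, the $m$ rescaled cones $\{x(\theta)=\max x\}$ cover $\mathbb R^d$, and each lies in a half-space. One of them occupies a fraction between $1/m$ and $1/2$ of the unit ball. By the relative isoperimetric inequality, some wall has area at least $c$ in that ball. Being convex, it contains a $(d-1)$-dimensional ball of fixed radius there.

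In both cases $\Gamma\ne\mathbb R^d$, so some unit vector $w$ satisfies $w\cdot x\ge0$ on $\Gamma$. Set $w_j=M_jw$.

If $m=3$ and $e\in\mathcal E$, Step 2 shows that the interior of $\Gamma$ meets the line $v^\perp$. As $x_*\notin\Gamma$, it does so at a negative multiple of $x_*$. Thus $w\cdot x_*<0$, and $w_j\cdot r_e<0$ for large $j$.

*Step 4: Proof of (8).* The Lévy process $w\cdot Y$ is nonnegative, so it is a subordinator. Let $b_0$ be its drift and $\nu$ its jump measure. With absolute constants,

$$\Psi^*(r):=\max_{|r'|\le r}|\Psi(r'w)|\asymp b_0r+\int\min\{rx,1\}\,\nu(dx).$$

For the lower bound, averaging the real part controls $\nu[1/r,\infty)$, and the imaginary part then controls the remaining terms. The right side is concave and vanishes at zero. Hence $\Psi^*(tr)\le C_dt\Psi^*(r)$ for $t\ge1$.

Take $n_je^{-L}\le n'\le n''\le n_j$, and put $r=1/\|w_j\|_{n''}$. By tameness, $r$ is bounded. For large $j$, (5) and (10) give $\Psi^*(r)\le C_dn_j/n''$.

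Put $t=\varepsilon n''/n'$. If $t\ge1$, then

$$n_j\,\omega(r'w_j)^2\le C_d\,t\,n_j/n''\le n_j/n'\qquad(|r'|\le tr),$$

provided $\varepsilon$ is small in terms of $d$. Here $\omega^2=|\psi|$, because $\|M_j\|\to0$. Thus $trw_j\in\mathcal B_{n'}$, which gives $\|w_j\|_{n'}\le\|w_j\|_{n''}/t$. For $t<1$, this inequality follows from monotonicity of the norms. Taking logarithms gives (8). $\square$

### 2.4. Proof of Theorem 1

*Case iii).* Since $d\le m-1$, there is $c>0$ with $d(1/p-1/2)<1/2-c$. By (7), $\Omega(\tau)-(1/2-c)\tau\to-\infty$. Choose $\tau_j\to\infty$ at which this function is within one of its infimum over $(-\infty,\tau_j]$. This sequence is tame, and (6) gives

$$g_u(\tau_j)-g_u(\tau)\ge c(\tau_j-\tau)-C\quad\text{for all }u\ne0,\ \tau\le\tau_j.$$

All pairs are therefore regular. For large $L$, the same inequality contradicts (8).

*Case ii).* We must show that $\gamma\le1/6$. Put

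$$b(\tau)=\min_{|u|=1}g_u(\tau),\qquad h(\tau)=\max_{|u|=1}g_u(\tau).$$

By (6), these functions rise at rate at most $1/2$. We will show that, for most levels, either $h$ climbs through the level three times, or it does so twice and $b$ needs separate time for its own climb.

*Step 1: Good levels.* Let $T(y)$ and $T_e(y)$ be the first times at which $b$ and $g_e$ reach $y$. The rate bound gives $b(T(y))=y$, $g_e(T_e(y))=y$, and $T(y')-T(y)\ge2(y'-y)$ for $y'\ge y$.

The function $\Xi=T+\sum_eT_e+\Omega\circ T$ is nondecreasing and, by (7), is $O(1+|y|)$. For a large constant $\Lambda$, call $y$ *good* if

$$\Xi(y+x)-\Xi(y-x)\le\Lambda x\quad\text{for all }x\ge1.$$

By the Hardy-Littlewood maximal inequality, the good levels occupy a fraction at least $1-C/\Lambda$ of $[0,y_*]$ for large $y_*$, with $C$ independent of $\Lambda$.

Fix $K$ large in terms of $\Lambda$. For good $y$, let $t^\pm=T(y\pm K)$, so that $4K\le t^+-t^-\le\Lambda K$. An *episode* is a time $\tau\le t^-$ together with a unit vector $u$ satisfying $g_u(\tau)\ge y+K/2$. Call $e$ *early* if $\phi_e$ has an episode.

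*Step 2: Different directions need different climbs.* Consider two episodes whose lines make an angle of at least $\pi/3$. We claim that $h<y-K/2$ somewhere between them.

Suppose not. Go backwards from the later episode to the earlier one through times $\tau_0,\tau_1,\dots$, using unit steps except for the last. Choose unit vectors $u_l$ with $g_{u_l}(\tau_l)\ge y-K/2$, starting and ending with the two given vectors.

At time $\tau_{l+1}$, both $u_l$ and $u_{l+1}$ have $g\ge y-K/2-1/2$. Expanding an arbitrary unit vector in these two vectors shows that

$$|\sin\angle(u_l,u_{l+1})|\le4\exp\{b(\tau_{l+1})-y+K/2\}.$$

Since $\tau_{l+1}\le t^--l$, goodness gives $b(\tau_{l+1})\le y-\max\{K,l/\Lambda\}$. The total rotation of the line is therefore $O(\Lambda Ke^{-K/2})$, which is less than $\pi/3$. This proves the claim.

*Step 3: Applying Lemma 3.* Along good levels tending to infinity, the times $t^+$ are tame. Indeed, for $\tau\le t^+$ and $x=K+(t^+-\tau)/2$, we have $T(y-x)\le\tau$, so $\Omega(t^+)-\Omega(\tau)\le\Lambda x$.

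Pairs that are not early are regular along these times. For such a pair and $x\ge K$,

$$T_e(y-x)\ge T_e(y+x)-\Lambda x>t^--\Lambda x\ge t^+-2\Lambda x.$$

Thus $g_e(t^+-2\Lambda x)\le y-x$, whereas $g_e(t^+)\ge y+K$. The last $2\Lambda K$ units of time are covered by (6).

It follows that every sufficiently large good level with a non-early pair admits a unit vector $w$ such that

$$g_w(\tau'')\le g_w(\tau')+C_d\ \ (t^-\le\tau'\le\tau''\le t^+),\qquad w\cdot r_e<0\ \ (e\text{ not early}).\tag{14}$$

Otherwise, a sequence of exceptions with the same non-early pairs would contradict Lemma 3. Denote the set of these large good levels by $\mathcal S$.

The area of $\mathcal K_n$ is comparable to $n^{-2}e^{b+h}$. It is also comparable to $n^{-1}e^{g_w}$ times the width of $\mathcal K_n$ orthogonal to $w$. That width, multiplied by $\sqrt n$, is nonincreasing. Hence, for $y\in\mathcal S$,

$$(b+h)(\tau'')-(b+h)(\tau')\le\frac{\tau''-\tau'}2+C_d\qquad(t^-\le\tau'\le\tau''\le t^+).\tag{15}$$

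*Step 4: Counting climbs.* The lines spanned by the $\phi_e$ meet at angle $\pi/3$. If all three pairs are early, Step 2 gives three upcrossings of $[y-K/2,y+K/2]$ by $h$ up to time $t^-$.

If $y\in\mathcal S$, there are at least two such upcrossings. This is clear when two pairs are early. At least one pair is early, by (14) and $\sum_er_e=0$. If only $e$ is early, (14) places $w$ within $\pi/6$ of $r_e$, and hence at angle at least $\pi/3$ from the line of $\phi_e$. Moreover, $g_w(t^-)\ge y+K-C_d\ge y+K/2$. Thus $(t^-,w)$ is a second episode, and Step 2 applies.

Cover $[0,T(y_*+K)]$ by consecutive cells of length $K/2$, and put $h_l=h(lK/2)$. By (7), this takes at most $2y_*/(\gamma K)+O(1)$ cells. By the rate bound, for large $y\le y_*$ each of the above upcrossings contains one of these cells with $h_l<y\le h_{l+1}$.

Let $\mathcal S_l$ consist of those $y\in\mathcal S$ for which $T(y+K)$ lies in cell $l$. Integrating the count over good levels gives

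$$3(1-C/\Lambda)y_*-O(1)\le\sum_l\big[(h_{l+1}-h_l)^++|\mathcal S_l|\big].\tag{16}$$

Take $y_1\le y_2$ in $\mathcal S_l$. Between $T(y_1+K)$ and $T(y_2+K)$, the function $b$ gains $y_2-y_1\le K/4$. Apply (15) for $y_2$ on this interval, and the rate bound for $h$ on the rest of the cell. We get

$$h_{l+1}-h_l+y_2-y_1\le K/4+C_d.$$

Every summand in (16) is therefore at most $K/4+C_d$; for empty $\mathcal S_l$ the rate bound suffices. Letting $y_*\to\infty$ yields

$$3(1-C/\Lambda)\le\frac1\gamma\Big(\frac12+\frac{2C_d}K\Big).$$

Let $K\to\infty$ and then $\Lambda\to\infty$. We conclude that $\gamma\le1/6$, that is, $p\le6/5$. $\square$

## 3. WEAKLY CONNECTED NETWORKS

Let $\Theta=\{1,\dots,m\}$. Take $m$ senders, each listening only to itself, and one receiver $k$ that gives weight $1/m$ to each sender. Then $A^2=A$. Initial beliefs are uniform. The receiver's own data play no role, so we give it any model satisfying (2).

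The next lemma realizes a prescribed walk on this network while each sender $s$ observes data from its own hypothesis, $f_s=L_s(\cdot|s)$.

**Lemma 4.** *Let $Y$ be a centered compound Poisson process in $\mathbb R^m$ with finite $p$-th moment. There are correctly specified sender models satisfying (2) for which $\Theta_k=\Theta$ and*

$$\boldsymbol\mu_{k,i}(\theta)\propto\exp\{[Y_\theta(i)+B_\theta(i)]/m\},$$

*where $B$ is a centered Gaussian random walk.*

*Proof.* Split $Y=\sum_sY^s$ into independent processes by assigning each jump to one of its largest coordinates. Then $u_{s\theta}=Y^s_\theta(1)-Y^s_s(1)\le0$.

Fix a large $D$. For $\theta\ne s$, let $\boldsymbol\xi_s(\theta)$ be $u_{s\theta}$ plus an independent Gaussian with

$$\text{mean }-D-\mathbb Eu_{s\theta},\qquad\text{variance }2\big(D+\mathbb Eu_{s\theta}-\ln\mathbb Ee^{u_{s\theta}}\big)>0.$$

Then $\mathbb E\boldsymbol\xi_s(\theta)=-D$ and $\mathbb Ee^{\boldsymbol\xi_s(\theta)}=1$. Let $f_s$ be the positive density of $\boldsymbol\xi_s$ on $\mathbb R^{m-1}$. With the convention $\xi(s)=0$, define $L_s(\xi|\theta)=f_s(\xi)e^{\xi(\theta)}$.

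These are probability densities, (2) holds, and $\mathscr D_k(\theta)=D(m-1)/m$ for all $\theta$. Generate successive observations from successive unit increments of $Y^s$. Up to a term independent of $\theta$, the receiver's log-belief is $m^{-1}\sum_s\sum_{i'\le i}\boldsymbol\xi_{s,i'}(\theta)$, which has the stated form. $\square$

Almost surely, $|B(i)|\le i^{1/2+o(1)}$. Theorem 2 therefore follows once we construct such a process $Y$ with

$$\text{gap of }Y(t)\ \ge\ t^{\beta'-o(1)}\quad\text{a.s., for some }\beta'>\max\{\beta,1/2\}.\tag{17}$$

The winner then changes infinitely often, by the remark after Lemma 1.

## 4. ILLUSTRATIVE EXAMPLES

Both examples use independent Poisson clocks. Clock $j\ge1$ has rate $1/n_j$, where now $n_j=2^{j(j+1)/2}$. Let $\sigma_j$ be its first ring, and call $[\sigma_j,\sigma_{j+1})$ *stage $j$*.

When studying stage $j$, we write $\varrho=2^j$ and measure time in units of $n_j$. For fixed $l$, clock $j-l$ then has rate of order $\varrho^l$. A statement holds *typically* if it fails with probability $O(\varrho^{-c})$. By Borel-Cantelli, it then holds almost surely for all large $j$.

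Fix a small $\eta>0$. Typically,

$$\varrho^{-\eta}\le\sigma_j\le\varrho^\eta,\qquad\varrho^{1-\eta}\le\sigma_{j+1}\le\varrho^{1+\eta}.$$

The first rings thus eventually occur in order. In stage $j$ we may therefore work with the process generated by clocks $1,\dots,j$. We use three elementary bounds.

**(a)** A centered Lévy process with variance $v^2t$ is typically bounded by $\varrho^\eta v\sqrt t$ throughout $[\varrho^{-\eta},\varrho^{1+\eta}]$. This is Doob's inequality on $O(j)$ dyadic intervals.

**(b)** Consider the sum of a Poisson number, with mean $\lambda$, of standard exponential or Gaussian variables. On the event that the number is positive, the sum has sub-probability density at most $C/\sqrt\lambda$. Indeed, a sum of $n\ge1$ terms has density at most $C/\sqrt n$.

**(c)** Suppose a Lévy process $V$, started anywhere in a closed set $E$, stays in $E'$ for time $\Delta$ with probability at least $c$. For any stopping time $\sigma$, the strong Markov property gives

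$$\mathbb P(V\text{ meets }E\text{ during }[\sigma,T])\le\frac1{c\Delta}\int_0^{T+\Delta}\mathbb P(V(t)\in E',\ t\ge\sigma)\,dt.$$

### 4.1. Three hypotheses and $p<6/5$

Choose $\gamma\in(1-1/p,1/6)$ with $1-\gamma>\beta$. Set $\varepsilon_j=n_j^{-\gamma}$ and $\varepsilon_0=0$. Let $\mathsf e_j$ denote the basis vectors of $\mathbb R^3$, with coordinate indices taken modulo three. At each ring of clock $j$, the process $Y$ jumps by

$$n_j(\varepsilon_j\mathsf e_j-\varepsilon_{j-1}\mathsf e_{j-1})$$

times an independent standard exponential mark. Each clock thus cancels the drift towards the previous hypothesis and creates a weaker drift towards the next one.

The mean telescopes to zero. The $p$-th moment is finite, because $\sum_jn_j^{p(1-\gamma)-1}2^{j\gamma p}<\infty$.

In stage $j$, measure space in units of $\varepsilon_jn_j$. Let $P_l(t)$ be $n_l/n_j$ times the sum of the marks of clock $l$ up to time $t$. It has mean $t$ and variance $2tn_l/n_j$. We have

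$$Y=P_j\mathsf e_j+\varrho^\gamma(P_{j-1}-P_j)\mathsf e_{j-1}+R,\qquad R=\sum_{l\le j-2}\frac{\varepsilon_l}{\varepsilon_j}(P_l-P_{l+1})\mathsf e_l.$$

The process $R$ is centered, with standard deviation $O(\varrho^{2\gamma-1/2}\sqrt t)$. The term $l=j-2$ lies in coordinate $j+1$. Hence $R'=R_j-R_{j-1}$ depends only on clocks up to $j-2$, and has the smaller standard deviation $O(\varrho^{3\gamma-1}\sqrt t)$.

*Hypothesis $j+1$ stays behind.* Typically, the first mark of clock $j$ exceeds $\varrho^{-\eta}$. By (a), also $P_j(t)\ge t/2$ for $t\ge\varrho^{3\eta}$ in the stage. Hence $P_j(t)\ge\varrho^{-4\eta}t$ throughout the stage. Applying (a) to $R$, we find that typically

$$Y_j-Y_{j+1}\ge\varrho^{-5\eta}/2$$

throughout the stage, provided $\eta$ is small.

*The other two never come close.* The difference

$$V=Y_j-Y_{j-1}=(1+\varrho^\gamma)P_j-\varrho^\gamma P_{j-1}+R'$$

has mean $t$ and standard deviation $O(\varrho^\gamma\sqrt t)$. By (a), typically $V(t)\ge t/2$ from $t_*=\varrho^{2\gamma+3\eta}$ until the stage ends.

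For earlier times, put $\delta=C\varrho^{3\gamma-3/2}$ with $C$ large. Over a time $1/\varrho$, with probability at least $c$, clocks $j$ and $j-1$ are silent and $R'$ moves by at most $\delta$. Also, (b) applied to $P_j$ gives

$$\mathbb P(|V(t)|\le2\delta,\ t\ge\sigma_j)\le C\delta\varrho^{-\gamma}t^{-1/2}.$$

By (c), the probability that $|V|\le\delta$ somewhere in $[\sigma_j,t_*]$ is at most

$$\boxed{\ C\varrho\,\delta\,\varrho^{-\gamma}\sqrt{t_*}=O\big(\varrho^{\,3\gamma-1/2+3\eta/2}\big)\ }$$

Because $\gamma<1/6$, the exponent is negative for small $\eta$.

The gap is at least $\min\{|V|,Y_j-Y_{j+1}\}$, so it typically exceeds $\delta$ throughout the stage. In the original units, $t=n_j^{1+o(1)}$ and $\varrho=n_j^{o(1)}$. This proves (17) with $\beta'=1-\gamma$.

For $m>3$, append coordinates equal to the average of these three. This retains at least two thirds of the gap.

### 4.2. Many hypotheses and $p<2-12/(m+5)$

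Let $d=\lfloor m/2\rfloor$. The assumptions give $d\ge4$ and $p<2d/(d+3)$. Choose $\kappa$ with

$$\frac3{2d}<\kappa<\frac1p-\frac12,\qquad\frac12+\kappa>\beta.$$

At each ring, clock $j$ adds a centered Gaussian with variance $n_j^{1+2\kappa}$ to coordinate $j$ modulo $d$ of a process $Z\in\mathbb R^d$. Set $Y=(Z,-Z)$, with an extra zero coordinate if $m$ is odd. This process is centered and has finite $p$-th moment. Its gap is the difference between the two largest absolute coordinates of $Z$.

In stage $j$, measure space in units of $n_j^{1/2+\kappa}$, and write $Z_l$ for coordinate $j-l$, where $0\le l<d$. These processes are independent, with standard deviations of order $\varrho^{-\kappa l}\sqrt t$. By (b), once clock $j-l$ has rung, $Z_l(t)$ has sub-probability density at most $C\varrho^{\kappa l}/\sqrt t$. We apply (c) from time $\max\{\sigma_j,\sigma_{j-1},\sigma_{j-2}\}$, which typically equals $\sigma_j$.

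*The first three absolute values stay apart.* Let $0\le l<l'\le2$. Over a time $\varrho^{-2}$, with probability at least $c$, clocks $j-l$ and $j-l'$ are silent and $Z_l\pm Z_{l'}$ moves by at most $\delta_l=C\varrho^{-\kappa(l+d)-1}$. The probability that $|Z_l\pm Z_{l'}|\le\delta_l$ before time $\varrho^{1+\eta}$ is therefore at most

$$C\varrho^2\delta_l\,\varrho^{\kappa l}\varrho^{(1+\eta)/2}=O\big(\varrho^{3/2-\kappa d+\eta/2}\big).$$

The exponent is negative for small $\eta$.

*One of them dominates the remaining coordinates.* Let $\delta=\varrho^{-\kappa+2\eta}$, with $\eta<\kappa/2$. On a dyadic interval $[T,2T]$, apply (c) to $(\varrho^{\kappa l}Z_l)_{l\le2}$, the centered cube of half-side $\delta\sqrt{2T}$, and its double. The holding time is of order $\delta^2T$, while the expected occupation time in $[T,3T]$ is $O(\delta^3T)$. The cube is thus met with probability $O(\delta)$.

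Summing over $O(j)$ intervals and using (a), we obtain, typically and throughout the stage,

$$\max_{l\le2}|Z_l(t)|\ge\varrho^{-3\kappa+2\eta}\sqrt t,\qquad\max_{l\ge3}|Z_l(t)|\le C\varrho^{-3\kappa+\eta}\sqrt t.$$

The gap is therefore at least $\varrho^{-C}$. Returning to the original units gives (17) with $\beta'=1/2+\kappa$, and completes the proof of Theorem 2. $\square$
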